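# Covering Integer Programs with Continuous Transfers Between Rows: A Randomized $(2+\epsilon)\ln m+O_\epsilon(1)$ Error Bound and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study covering integer programs with upper bounds in which continuous variables may convert the surplus of one row into coverage of another, at given rates, capacities and costs. For $m$ rows, arbitrary rational magnitudes and fixed $\epsilon>0$, we give a randomized polynomial algorithm that meets every constraint exactly and has ratio $(2+\epsilon)\ln m+O_\epsilon(1)$. We also show that ratio $(2-\epsilon)\ln m$ is NP-hard. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, these negative entries exactly double the leading term of the best attainable ratio.

## 1. Introduction

We study the problem

$$\begin{aligned}\text{minimize }\ &cx+qy\\ &Ax+Ny\ge b\\ &0\le x\le u,\quad 0\le y\le w,\quad x\text{ integer,}\end{aligned}\tag{P}$$

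with $m$ rows and finite rational data, where $A,c,q\ge0$ and each column of $N$ has at most one positive and at most one negative entry. We call the columns of $N$ *transfers*. Non-metric facility location with hard capacities and splittable demands is a special case, with one row per facility and one per client.

Without transfers this is the problem of Dobson [5]. He bounded the greedy error logarithmically in the column sums, rescaled rows to deal with non-integral data, and gave evidence against any extension to general negative entries. For that problem the best ratio is now known to be asymptotic to $\ln m$; see Chekuri and Quanrud [3], Feige [6], and Dinur and Steurer [4]. Transfers are the simplest columns of mixed sign, and they remain transfers when rows are rescaled. We ask exactly how much they add to the worst case error.

The published guarantees we know for such problems come from Wolsey's analysis of submodular covering [18]; see Bar-Ilan, Kortsarz and Peleg [1], and Fleischer [8] for submodularity of flows with gains. They grow with the logarithm of the numbers in the input. Li and Khuller [11] avoid this for an assignment problem with gains, but leave a small part of the demand unassigned. We meet all constraints exactly and determine the best ratio to first order: it is $2\ln m$, whatever the magnitudes, for randomized algorithms and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Our additive constant is very large, and we do not obtain a deterministic algorithm.

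The algorithm applies randomized rounding [14] to Wolsey's inequalities, in the round-or-cut scheme of Carr, Fleischer, Leung and Phillips [2]. Its use of sampling to fix the row scales resembles the chain construction of Feldman, Svensson and Zenklusen [7].

§2 states the algorithm. §3 proves the main estimate, whose constants do not depend on the instance. §4 completes the error analysis. §5 gives the matching lower bound and shows why the restrictions on $N$ and $y$ are needed.

## 2. The Algorithm and Its Error Bound

**Theorem 2.1.** For each fixed $\epsilon>0$ there are a constant $C_\epsilon$ and a randomized polynomial algorithm with the following property. Given a feasible problem (P) with optimal value $z^*$, it returns a feasible $(\bar x,\bar y)$ which, with probability at least $1/2$, satisfies
$$c\bar x+q\bar y\le\big((2+\epsilon)\ln m+C_\epsilon\big)z^*.$$

The factor 2 comes from the following system, which we call a *switch*. It has two sides of $s$ rows each, all with right-hand side $s$. Between any two rows on opposite sides there is a free $(+1,-1)$ transfer of capacity 1 in each direction. All nonzero entries of $A$ in these rows equal $2s$.

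If the chosen columns of $A$ meet every row of one side, that side can supply the other. If they miss a row on each side, each of these two rows needs a net unit from the other, which is impossible. So *a switch is feasible exactly when one of its sides is wholly covered*. In §5 we turn this into a hardness proof.

We make two normalizations. First, split each $x_j$ into 0-1 variables with multipliers $1,2,4,\ldots$ and a remainder, whose subset sums are exactly $0,\ldots,\lfloor u_j\rfloor$. This leaves $m$ unchanged, and an integer vector becomes a set $S\subseteq\{1,\ldots,n\}$. Second, divide the costs by a guess for $z^*$, so that the target cost is 1. The guess is removed in §4.

For row scales $p\ge0$, let
$$F_p(S)=\min_{0\le y\le w}\Big\{qy+\sum_i p_i\Big(b-\sum_{j\in S}A_j-Ny\Big)_i^+\Big\}.$$
By linear programming duality, $F_p(S)=\max_{0\le\pi\le p}G(\pi,S)$, where
$$G(\pi,S)=\pi\Big(b-\sum_{j=1}^nA_j\Big)+\sum_{i,j}a_{ij}\pi_i z_j-\sum_e w_e(\pi N_e-q_e)^+\tag{2.1}$$
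and $z$ is the indicator of the complement of $S$. We call $\pi$ the prices.

Each nonlinear term of (2.1) is a supermodular function of at most two coordinates of $(\pi,z)$. For the last sum, this holds because a concave function of a difference is supermodular. Writing $\vee,\wedge$ for coordinatewise maximum and minimum, we have
$$G(\pi,S)+G(\pi',S')\le G(\pi\vee\pi',S\cap S')+G(\pi\wedge\pi',S\cup S').\tag{2.2}$$
In particular the maximizers for $F_p(S)$ form a compact set closed under $\wedge$. Let $\pi^p(S)$ be the least one, which can be found by linear programming. Call row $i$ *short* for $S$ if $\pi_i^p(S)=p_i$. Put $\Delta_j^p(S)=F_p(S)-F_p(S\cup\{j\})$.

The first two parts of the next lemma are standard lattice arguments [17].

**Lemma 2.2.**

(a) $\Delta_j^p(S)$ is non-negative and non-increasing in $S$.

(b) $\pi^p(S)$ is non-decreasing in $p$ and non-increasing in $S$.

(c) If no row is short, then $S$ extends to a feasible solution with $qy=F_p(S)$.

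(d) $\pi_i^p(S)\le M(1+F_p(S))$, where $M$ is independent of $p$ and $S$, and $\log M$ is polynomial in the input size.

*Proof.* (a) $F_p$ is non-increasing because $A\ge0$, and supermodular by (2.2).

(b) Let $p\le p'$ and $S\supseteq S'$. Apply (2.2) to $\pi=\pi^p(S)$ and $\pi'=\pi^{p'}(S')$. It shows that $\pi\wedge\pi'$ is a maximizer for $F_p(S)$, so $\pi\le\pi'$.

(c) Take an optimal $y$, and let $r=b-\sum_{j\in S}A_j-Ny$ and $\pi=\pi^p(S)$. Then
$$F_p(S)=qy+pr^+\ge qy+\pi r\ge G(\pi,S)=F_p(S).$$
Since $\pi_i<p_i$ for all $i$, equality forces $r\le0$.

(d) The set $\{(\pi,g):\pi\ge0,\ g\le G(\pi,S)\}$ is the projection of a polyhedron with a description of polynomial size. It is therefore generated by points and rays of polynomial size [15, Theorem 10.2]. Write
$$(\pi^p(S),F_p(S))=(\pi^0,g^0)+\sum_k\lambda_k(r^k,g^k),$$
where $(\pi^0,g^0)$ is a convex combination of the points and $\lambda_k,r^k\ge0$. Deleting the rays with $g^k\le0$ raises no price and does not lower the last coordinate. Since $\pi^p(S)$ is the least maximizer, it changes nothing. So assume all $g^k>0$. Then $\sum_k\lambda_kg^k=F_p(S)-g^0$, and each $r^k_i/g^k$ has polynomial size. The bound follows. ∎

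Let $K$ be the convex hull of the incidence vectors of the sets $O$ that extend to feasible solutions of cost at most 1. Such a set has $F_p(O)\le1$. By (a), $F_p(S)-F_p(O)\le\sum_{j\in O}\Delta_j^p(S)$. Hence every $x\in K$ satisfies
$$\sum_j\Delta_j^p(S)\,x_j\ge F_p(S)-1\qquad\text{for all }p\ge0\text{ and all }S.\tag{2.3}$$

Fix a rational $\epsilon\le1/8$ and put $\zeta=\epsilon^2/16$. Let $t\ge1/\epsilon$ be an integer constant, large enough for Theorem 3.1 with this $\zeta$. Put
$$\tau=e^{-(1/2-\epsilon)t},\qquad L=\Big\lceil\frac{\ln(4m/\epsilon)}{(1/2-2\epsilon)t}\Big\rceil,\qquad p_0=\Big(1+\sum_i|b_i|+\sum_{i,e}w_e|N_{ie}|\Big)^{-1}.$$

Given $x\in[0,1]^n$, let $S_0=\{j:tx_j\ge1\}$. For $0\le\sigma\le t$, let $R(\sigma)$ be the random set that contains $S_0$ and contains each other $j$ independently with probability $\sigma x_j$. The following procedure receives such an $x$ with $cx\le1$, and either rounds it or separates it from $K$.

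```
Rescale and Round
  p_i ← p_0 for all i
  loop
    if F_p(S_0) > 8/ε² then
        draw S = R(ε) until x violates (2.3) for p and S
        return that inequality
    for each i, estimate by sampling the probability
        that row i is short for R(t)
    if the estimate for some row i is at least 3τ/2 then
        p_i ← p_i/(1 − ζ) for one such i
    else
        draw S = union of L independent copies of R(t)
            until no row is short and c(S) ≤ (1 + ε)Lt
        return S
```

## 3. The Analysis for Fixed Row Scales

Our main estimate says that if each row loses its price at rate at most $\mu$ as columns are sampled, then $F_p$ falls at rate at most about $2\mu$.

**Theorem 3.1.** For each $\zeta\in(0,1)$ there is a $t_\zeta$, depending on nothing else, with the following property. Let $t\ge t_\zeta$, $0\le\mu\le1/2$, $0\le\sigma\le1$, and let $0\le\ell\le p$ be vectors. If
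$$\Pr\big[\pi_i^p(R(t))\ge\ell_i\big]\ge e^{-\mu t}\quad\text{for every row }i,\tag{3.1}$$
then
$$\mathbb E\,F_p(R(\sigma))\ge(1-2\mu\sigma)F_\ell(S_0)-7\zeta F_p(S_0).$$

The proof needs three lemmas. The first concerns set functions
$$g(T)=\sum_{v\in T}\beta_v+\sum_{\{v,v'\}\subseteq T}\alpha_{vv'},\qquad\alpha\ge0.\tag{3.2}$$
Write $\alpha(X,Y)$ for the weight of the pairs joining disjoint sets $X$ and $Y$. Then
$$g(U\cup T)+g(U\cap T)=g(U)+g(T)+\alpha(T\setminus U,U\setminus T),\tag{3.3}$$
so $g$ is supermodular. Call $T$ *stable* if $g(X)\le g(T)$ for all $X\subseteq T$. A stable set has $g(T)\ge0$.

**Lemma 3.2.** Let $T_1,\ldots,T_r$ be stable, and put $U_J=\bigcup_{h\in J}T_h$. Every $U_J$ is stable. There are numbers $\gamma_{hh'}\ge0$, for $h'\le h$, such that
$$g(U_J)\ge\sum_{h,h'\in J,\ h'\le h}\gamma_{hh'}$$
for all $J\subseteq[r]=\{1,\ldots,r\}$, with equality for $J=[r]$.

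*Proof.* If $T$ is stable, (3.3) gives $g(X\cup T)\ge g(X)$ for every $X$. Repeated use shows that unions of stable sets are stable.

We construct $\gamma$ by induction on $r$. Put $T=T_r$ and $U=U_{[r-1]}$. For $J\subseteq[r-1]$ define
$$f(J)=g(T)-\max\{g(X):T\cap U_J\subseteq X\subseteq T\cap U\}+\alpha(T\setminus U,U_J\setminus T).$$
By (3.3), $f(J)\le g(U_J\cup T)-g(U_J)$, with equality for $J=[r-1]$. Stability gives $f(\emptyset)\ge0$.

The maximum is non-increasing in $J$. It is also supermodular, since the union and intersection of maximizers for $J$ and $J'$ are admissible for $J\cup J'$ and $J\cap J'$. The last term is a weighted coverage function. Thus $f$ is non-decreasing and submodular.

Set $\gamma_{rr}=f(\emptyset)$ and $\gamma_{rh}=f([h])-f([h-1])$ for $h<r$. Submodularity gives $f(J)\ge\gamma_{rr}+\sum_{h\in J}\gamma_{rh}$, with equality for $J=[r-1]$. Adding the induction hypothesis finishes the proof. ∎

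The second lemma replaces a union bound, and is the reason $t_\zeta$ does not depend on the instance. Take a capacitated directed graph on a finite set $V$ and one further sink node. For $Y\subseteq V$, let $\kappa(Y)$ be the capacity of the arcs leaving $Y$.

**Lemma 3.3.** For each $k\ge1$ and $\zeta\in(0,1)$ there is $\delta=\delta(k,\zeta)>0$ with the following property. Let $\xi_1,\ldots,\xi_k$ be independent random variables with finite ranges. For each $h$, let $Y_h\subseteq V$ be a function of the variables other than $\xi_h$. Suppose that $\Pr[v\in Y_h]\le\delta$ and $\mathbb E\,\kappa(Y_h)\le C$ for all $v,h$. Then some set $W\subseteq V$, a function of $\xi_1,\ldots,\xi_k$, contains $\bigcap_hY_h$ and has $\mathbb E\,\kappa(W)\le\zeta C$.

*Proof.* For $k=1$ take $\delta=1/2$. Then $Y_1$ is constant, hence empty.

For $k>1$ put $\eta=\zeta/(2k)$ and $\delta=\frac\eta2\,\delta\big(k-1,\frac{\zeta\eta}{4k}\big)$. Let $\xi_{-l}$ denote all variables except $\xi_l$. For $h\ne l$ put
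$$\phi_{hl}(v)=\Pr[v\in Y_h\mid\xi_{-l}],$$
with value 0 at the sink. This depends on neither $\xi_h$ nor $\xi_l$.

An arc $vv'$ leaves $\{\phi_{hl}>a\}$ for a set of thresholds $a$ of length $(\phi_{hl}(v)-\phi_{hl}(v'))^+$. This length is at most the conditional probability that the arc leaves $Y_h$. Hence
$$\int_0^1\mathbb E\,\kappa(\{\phi_{hl}>a\})\,da\le C.$$
Choose a constant $a\in[\eta/2,\eta]$ for which $Y_{hl}=\{\phi_{hl}>a\}$ has $\mathbb E\,\kappa(Y_{hl})\le2C/\eta$. By Markov's inequality, $\Pr[v\in Y_{hl}]\le2\delta/\eta$.

For each $l$, induction gives a set $W_l\supseteq\bigcap_{h\ne l}Y_{hl}$, determined by $\xi_{-l}$, with $\mathbb E\,\kappa(W_l)\le\zeta C/(2k)$. Let
$$Z=\bigcap_hY_h,\qquad W=Z\cup W_1\cup\cdots\cup W_k.$$

Consider an arc $vv'$ that leaves $W$ but leaves no $W_l$. Then $v\in Z$, $v$ lies in no $W_l$, and the arc leaves some $Y_l$. Fix $l$ and condition on $\xi_{-l}$, which determines $Y_l$ and $W_l$. If $v\notin W_l$, then $\phi_{hl}(v)\le\eta$ for some $h\neq l$, so $v\in Z$ has conditional probability at most $\eta$. The expected capacity of all these arcs is therefore at most $k\eta C=\zeta C/2$. The arcs leaving the sets $W_l$ add at most $\zeta C/2$. ∎

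The third lemma is a concentration inequality, proved by Talagrand's induction on coordinates [16].

**Lemma 3.4.** For each $\zeta>0$ there are $\theta,\lambda\in(0,1)$ with the following property. Let $\mathcal B$ be a family of subsets of a finite set, closed under taking subsets. Let $Q$ and $Q'$ contain each element $e$ independently with probabilities $\rho_e$ and $\theta\rho_e$ respectively. Let $d(Q')$ be the least number of deletions that put $Q'$ in $\mathcal B$. If $\Pr[Q\in\mathcal B]\ge e^{-H}$, then for all $z\ge0$,
$$\Pr\big[d(Q')>(1+\zeta)\theta H+z\big]\le e^{-\lambda z}.$$

*Proof.* Put $a=(1+\zeta)\theta\lambda$. For small enough $\theta$ and $\lambda$,
$$\theta(e^\lambda-1)\le a(1-e^{-\lambda/a}).$$
Consequently
$$\theta\big(\min(r^{-a},e^\lambda)-1\big)\le a(1-r)\qquad(0\le r\le1).\tag{3.4}$$
Indeed, (3.4) holds at $r=e^{-\lambda/a}$ and at $r=1$. It holds between them by convexity, and for smaller $r$ by monotonicity.

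By Markov's inequality it suffices to prove $\mathbb E\,e^{\lambda d(Q')}\le\Pr[Q\in\mathcal B]^{-a}$, where $0^{-a}=\infty$. We use induction on the ground set, the empty case being clear.

Fix an element $e$. Let $P_0\ge P_1$ be the probabilities that $Q\setminus\{e\}$ and $Q\cup\{e\}$ lie in $\mathcal B$. We may assume $P_0>0$; put $r=P_1/P_0$. When $e\in Q'$ we may either keep it or delete it. Induction and (3.4) therefore give
$$\begin{aligned}\mathbb E\,e^{\lambda d(Q')}&\le P_0^{-a}\big(1-\theta\rho_e+\theta\rho_e\min(r^{-a},e^\lambda)\big)\\&\le P_0^{-a}\big(1+a\rho_e(1-r)\big)\\&\le P_0^{-a}\big(1-\rho_e(1-r)\big)^{-a}=\Pr[Q\in\mathcal B]^{-a}.\qquad∎\end{aligned}$$

*Proof of Theorem 3.1.* Write $F=F_p(S_0)$.

*Step 1: prices as sets.* We use the usual encoding of ordered values by levels (compare [10]). Let $\Lambda_i$ be the finite set of positive values among $\pi_i^\ell(S_0)$ and the numbers $\pi_i^p(S)$, $S\supseteq S_0$. Create a node $(i,a)$ for each $a\in\Lambda_i$, and a node for each column outside $S_0$. A *state* is a node set
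$$[\pi,S]=\{(i,a):a\le\pi_i\}\cup\{j:j\notin S\},\qquad \pi_i\in\Lambda_i\cup\{0\},\quad S\supseteq S_0.$$
The union of $[\pi,S]$ and $[\pi',S']$ is $[\pi\vee\pi',S\cap S']$.

Expand each term of (2.1) in the indicators of the nodes. The coefficient of a product of two indicators is a mixed second difference, which is non-negative by supermodularity. So $G(\pi,S)=g([\pi,S])$ for some $g$ of the form (3.2).

For each $a'<a$ in $\Lambda_i$, subtract a large penalty when $(i,a)$ is present and $(i,a')$ is absent. This preserves the form (3.2) and the values on states, and makes $g$ negative on all other sets. Now $g\le F$ everywhere, and the sets
$$T(S)=[\pi^p(S),S],\qquad V=[\pi^\ell(S_0),S_0]$$
are stable, with $g(V)=F_\ell(S_0)$.

For $Y\subseteq V$ put $\kappa(Y)=g(V)-g(V\setminus Y)\ge0$. For suitable $\beta'$,
$$\kappa(Y)=\sum_{v\in Y}\beta'_v-\sum_{\{v,v'\}\subseteq Y}\alpha_{vv'}.$$
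Non-negativity of $\kappa$ is Hall's condition for splitting each $\alpha_{vv'}$ between its two ends so that each $v$ receives at most $\beta'_v$. Make $v$'s share the capacity of the arc $vv'$, and give the unused part of $\beta'_v$ to an arc from $v$ to a sink. Then $\kappa$ is a cut function as in Lemma 3.3.

*Step 2: a family of stable sets.* Let $k=\lceil1/\zeta\rceil$, take $\theta,\lambda$ from Lemma 3.4, and put $s=\theta t/k$. Choose $t_\zeta$ so that $t\ge t_\zeta$ implies
$$s\ge1/\zeta,\qquad e^{-\lambda\zeta\theta t}\le\delta(k,\zeta).$$
Draw independent blocks $\xi_1,\ldots,\xi_k$. Each block contains its own copy of each $j\notin S_0$ independently with probability $sx_j$. Put $d=(\mu+2\zeta)ks$, and note that $d\ge k$.

For $h\in[k]$ and a set $X$ of at most $d$ copies from the blocks other than $\xi_h$, let $S(h,X)$ consist of $S_0$ and the columns that still have a copy after $\xi_h$ and $X$ are deleted. Define
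$$U_h=\bigcup_XT(S(h,X)),\qquad U=\bigcup_hU_h,\qquad Y_h=V\setminus U_h.$$
The sets $U_h$ and $U$ are stable, and $Y_h$ does not depend on $\xi_h$. By supermodularity,
$$\kappa(Y_h)=g(V)-g(V\cap U_h)\le g(V\cup U_h)-g(U_h)\le F.$$

No column node lies in $Y_h$, since all its copies can be deleted. For a node $(i,a)\in V$ we have $a\le\ell_i$. Let $\mathcal B$ be the family of sets of copies whose columns, together with $S_0$, leave $\pi^p_i$ at least $\ell_i$. It is closed under subsets by Lemma 2.2(b).

If each of the $k$ possible copies of $j$ is drawn with probability $tx_j/k$, then $j$ appears with probability at most $tx_j$. By (3.1), such a sample lies in $\mathcal B$ with probability at least $e^{-\mu t}$. Our blocks use $\theta$ times these probabilities. Apply Lemma 3.4 with $H=\mu t$ and $z=\zeta\theta t$. Except with probability $\delta(k,\zeta)$, at most $d$ deletions put our sample in $\mathcal B$, and then $(i,a)\in U_h$.

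Thus Lemma 3.3 applies with $C=F$. Its set $W$ satisfies $V\setminus W\subseteq U$. Since $U$ is stable,
$$\mathbb E\,g(U)\ge\mathbb E\,g(V\setminus W)\ge F_\ell(S_0)-\zeta F.\tag{3.5}$$

*Step 3: a subsample.* Choose one block uniformly, keep each of its copies with probability $\sigma/s$, and add $S_0$. The result $R$ has the law of $R(\sigma)$.

Condition on the blocks, and apply Lemma 3.2 to the sets $T(S(h,X))$. Call $(h,X)$ *untouched* if the chosen block is not $\xi_h$ and no copy in $X$ is kept. In that case $R\subseteq S(h,X)$. The union of the sets $T(S(h,X))$ over untouched indices is therefore a state $[\pi,S]$ with $\pi\le p$ and $S\supseteq R$, so its value is at most $F_p(R)$.

Any two indices are both untouched with probability at least
$$1-\frac2k-\frac{2d\sigma}{ks}\ge1-2\mu\sigma-6\zeta.$$
The weights $\gamma$ depend only on the blocks and sum to $g(U)\le F$. Hence
$$\mathbb E[F_p(R)\mid\xi_1,\ldots,\xi_k]\ge(1-2\mu\sigma)g(U)-6\zeta F.$$
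Take expectations and use (3.5). ∎

## 4. The Analysis with Rescaling

**Lemma 4.1.** Except with exponentially small probability, Rescale and Round stops in polynomial time. It returns either an inequality (2.3) violated by $x$, or a set that extends to a feasible solution of cost at most $(1+\epsilon)Lt+8/\epsilon^2$.

*Proof.* The scale $p_i$ is raised only when row $i$ was short for some sampled $S$, and $F_p(S)\le F_p(S_0)\le8/\epsilon^2$. By Lemma 2.2(d), $p_i\le M(1+8/\epsilon^2)$ at that time. So the number of iterations and the size of $p$ are polynomial in the size of (P), independently of $x$.

Since $\tau$ is a constant, polynomially many samples make all estimates accurate to within $\tau/2$, except with exponentially small probability. Assume that they are accurate.

Let $\ell_i$ be the value of $p_i$ before its latest increase, or 0 if there has been none. Then (3.1) holds with $\mu=1/2-\epsilon$ when $\ell_i$ is set, and it persists by Lemma 2.2(b). Write $F=F_p(S_0)$. Each row has $\ell_i=(1-\zeta)p_i$ or $p_i=p_0$, and rows of the second kind contribute at most 1 to the objective defining $F_p$. Hence $F_\ell(S_0)\ge(1-\zeta)F-1$.

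Suppose first that $F>8/\epsilon^2$. Put $R=R(\epsilon)$ and $\bar F=\mathbb E\,F_p(R)$. Theorem 3.1 gives
$$\bar F\ge(1-\epsilon+2\epsilon^2-8\zeta)F-1=\big(1-\epsilon+\tfrac32\epsilon^2\big)F-1.\tag{4.1}$$
Let $\nu$ be the probability that $x$ violates (2.3) for $p$ and $R$. Add the columns of $R\setminus S_0$ in index order. Whether $j$ is drawn is independent of the earlier columns, so Lemma 2.2(a) gives
$$F-\bar F\ge\epsilon\,\mathbb E\sum_jx_j\Delta_j^p(R)\ge\epsilon(\bar F-1-\nu F).$$
Combining this with (4.1) yields $\epsilon^2F/2\le2+\epsilon\nu F$, so $\nu\ge\epsilon/4$. Each draw thus finds a violated inequality with constant probability.

Suppose instead that the last branch is reached. Each row is short for $R(t)$ with probability at most $2\tau\le e^{-(1/2-2\epsilon)t}$. By Lemma 2.2(b), a row that is short for the union $S$ is short for all $L$ copies. So some row is short for $S$ with probability at most $\epsilon/4$.

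Also $\mathbb E\,c(S)\le Lt\,cx\le Lt$. By Markov's inequality, $c(S)\le(1+\epsilon)Lt$ with probability at least $\epsilon/2$. Each draw therefore succeeds with probability at least $\epsilon/4$. Lemma 2.2(c) then supplies transfers of cost $F_p(S)\le8/\epsilon^2$. ∎

*Proof of Theorem 2.1.* One linear program detects and solves the case $z^*=0$. Otherwise $z^*$ is a positive rational of polynomial size. Try the polynomially many powers of $1+\epsilon$ in its possible range. For one guess, at most $(1+\epsilon)z^*$, the polytope $K$ is nonempty.

The ellipsoid method decides whether a 0-1 polytope is empty with polynomially many calls to a separation oracle [9, Theorem 6.4.1]. Answer each call by checking $0\le x\le1$ and $cx\le1$, and then running Rescale and Round with a polynomial time limit. Stop if a set is returned.

With probability at least $1/2$ no call fails. If all calls returned inequalities, the answers would be correct both for $K$ and for the empty polytope, so $K$ would be empty. For the right guess we therefore obtain a solution of cost at most
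$$(1+\epsilon)\Big((1+\epsilon)Lt+\frac8{\epsilon^2}\Big)z^*=\big((2+O(\epsilon))\ln m+O_\epsilon(1)\big)z^*.$$
Return the cheapest solution found, or a feasible solution using all columns if none is found. Starting with a suitably smaller $\epsilon$ gives the stated bound. ∎

## 5. Negative Results

We use two published theorems. A *projection game* is a bipartite graph with edge set $E$, a label set $\Sigma$, and maps $f_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies $e$ if $f_e$ sends the label of its left end to that of its right end. In this section $n$ is the size of the game, and bounds the numbers of vertices, edges and labels.

* **Dinur and Steurer [4].** For every constant $a>0$, it is NP-hard to distinguish games in which all edges can be satisfied from games in which at most a fraction $(\ln n)^{-a}$ can.
* **Naor, Schulman and Srinivasan [13].** For fixed $k\ge2$ and given $t$, there is a set $\Omega\subseteq[k]^\Sigma$ of size $(k/(k-1))^t\,t^{O(\log t)}\log|\Sigma|$ such that, whenever values are prescribed on at most $t$ coordinates, some $\omega\in\Omega$ differs from every prescribed value. It can be constructed in time polynomial in that size and $|\Sigma|$.

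The next proof adapts the set covering reductions of Feige [6] and Moshkovitz [12]. The new step uses switches to divide the chosen labels between two covering systems.

**Theorem 5.1.** For every fixed $\epsilon>0$ it is NP-hard to approximate (P) within $(2-\epsilon)\ln m$. This holds even when $q=0$, the nonzero entries of $N$ are $\pm1$, and the entries of $A,b,u,w$ are integers between 0 and $m$.

*Proof.* Take a game with $a=3$ and a large constant $k$. Let $t=\lceil k^3\ln n\rceil$ and construct $\Omega$. Identify $\Sigma$ with a subset of $\mathbb F_2^r$, where $2^r\le2n$. For each left vertex $v$ and label $\sigma$, create a 0-1 column $(v,\sigma)$ of cost $\deg(v)/|E|$.

For each right vertex, each sequence $e_1,\ldots,e_k$ of its edges (repetitions allowed), and each $h\in\mathbb F_2^r$, create a switch with sides $\Omega\times\{0\}$ and $\Omega\times\{1\}$. Let $v_i$ be the left end of $e_i$. For every $i$ and $\sigma$, with $l=f_{e_i}(\sigma)$, column $(v_i,\sigma)$ covers the rows $(\omega,h\cdot l)$ with $\omega_l=i$. Thus $m\le4n^{k+1}|\Omega|$. The number of rows tends to infinity with $n$, and for large $n$,
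$$\ln m\le(1+O(1/k))\,t/k.\tag{5.1}$$

If a labeling satisfies all edges, its left labels give columns of total cost 1. In a switch whose right vertex has label $l$, they cover the whole side $h\cdot l$. Hence $z^*\le1$.

Conversely, take a feasible solution. Let $D(v)$ be the set of labels chosen at $v$, and put $t'=2t-\sqrt{2t}$. We claim that if a sequence has $\sum_i|D(v_i)|\le t'$, then two of the sets $f_{e_i}(D(v_i))$ intersect.

Suppose not, and let $\Lambda$ be their union. For uniform $h$,
$$\mathbb E\Big(\sum_{l\in\Lambda}(-1)^{h\cdot l}\Big)^2=|\Lambda|\le2t.$$
So some $h$ puts at most $(t'+\sqrt{2t})/2=t$ of these labels on each side. Each label comes from a single position $i$. The property of $\Omega$ then gives an uncovered row on each side of this switch, contradicting feasibility. This proves the claim.

Now suppose the solution costs at most $(1-1/k)t'/k$. Choose a right vertex with probability proportional to its degree, and then $k$ of its edges independently and uniformly. Each $e_i$ is uniform in $E$, so $\mathbb E\sum_i|D(v_i)|\le(1-1/k)t'$. With probability at least $1/k$ the sum is at most $t'$. By the claim and symmetry, with probability at least $k^{-3}$ the sets $D(v_1)$ and $D(v_2)$ have size at most $t'$ and intersecting projections.

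Give each left vertex $v$ a random label from $D(v)$. Independently, let each right vertex choose a random edge and project a random chosen label of that edge's left end. Use an arbitrary label when a set is empty. The expected fraction of satisfied edges is at least $k^{-3}t'^{-2}$, which exceeds $(\ln n)^{-3}$ for large $n$.

Games of the second kind therefore have $z^*>(1-1/k)t'/k$. By (5.1) this is at least $(2-O(1/k))\ln m$. ∎

The standard minimization form of projection games shows that neither restriction on transfers can simply be dropped.

**Theorem 5.2.** Suppose that (P) is changed either by allowing three nonzero entries in a column of $N$, or by requiring $y$ to be integer. Then ratio $(\ln m)^C$ is NP-hard for every constant $C$.

*Proof.* Create 0-1 variables $x_{v\sigma}$ of cost $\deg(v)/|E|$ for the vertices on both sides. For each edge $e=vv'$, with left end $v$, use zero-cost variables $y_{e\sigma}\in[0,1]$ and the rows
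$$x_{v\sigma}-y_{e\sigma}\ge0,\qquad x_{v',f_e(\sigma)}-y_{e\sigma}\ge0,\qquad\sum_\sigma y_{e\sigma}\ge1.$$
For the integer version, replace the first two rows by their sum. In both versions, feasibility means that each edge has a consistent pair of chosen labels.

A satisfiable game gives cost 2. In a solution of cost $z$, at least half the edges have at most $2z$ chosen labels at their ends. Picking a chosen label at random at each vertex then satisfies an expected fraction at least $1/(2z^2)$. Since $m\le3n^2$, taking $a>2C$ proves the theorem. ∎

Finally, $m$ cannot be replaced in Theorem 2.1 by the column sums used in [5]. Given a set covering problem on $r$ elements, use rows $x_j-\sum_{e\in j}y_{je}\ge0$ for the sets and $x'_e+\sum_{j\ni e}y_{je}\ge1+1/r$ for the elements. Here $x_j$ and $x'_e$ are 0-1 variables, $0\le y\le1$, and only the $x_j$ carry costs. The feasible choices of the $x_j$ are exactly the covers. Yet every column of $A$ is a unit vector, and every nonzero constraint datum has absolute value between 1 and 2. A ratio depending only on the absolute column sums would thus approximate set covering within a constant, which is NP-hard [4].
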